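# Minimum-Norm Attention Does Not Select the Relevant Group in Group-Sparse Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When a label is determined by one of $D$ groups of Gaussian variables, gradient descent is known to train a one-layer transformer that puts all of its attention on that group. We ask whether the smallest transformer with the same loss does likewise, and show that it does not. We determine the minimum norm needed for loss $\epsilon$, including its leading constant, and the limiting parameters and attention map of every near-minimizer. The minimum norm scales as $\epsilon^{-1/2}$, whereas selection requires $\epsilon^{-1}$. At the optimum, the value vector reads only positions, and the attention weights themselves carry the label. The relevant group receives 27.6% of the attention on average, while a single group of pure noise receives 44.8%. Both numbers come from the root of an explicit quintic. The same description holds for every global minimizer under small weight decay.

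## 1 Introduction

Attention (Vaswani et al., 2017) is commonly understood as a way of selecting inputs: the attention weights locate the useful tokens, and the values read their content. This division of labor has been proved for patch association (Jelassi et al., 2022), sparse token selection (Wang et al., 2024), single-location regression (Marion et al., 2025) and sparse-token classification (Barnfield et al., 2025).

Zhang et al. (2025) obtained a particularly clean result of this kind. Their tokens are groups of variables concatenated with positional encodings, and one group determines the label. Gradient descent from zero concentrates the attention on that group. Their proof shows that three parameter blocks stay exactly zero: the positional part of the value vector, and the two key–query blocks that couple positions with features. They regard the absence of positions from the output as beneficial, since positions say nothing about the label. A subsequent study removes these blocks from the model (Zhang et al., 2026).

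These blocks vanish because of a sign symmetry, which leaves open whether they are useful. We therefore ask: *among all transformers with a given loss, does the one of smallest norm select the relevant group?* Our contributions are as follows.

1. We find the minimum norm up to a factor $1+o(1)$ and characterize all near-minimizers (Theorem 3.3). Asymptotically, their entire norm lies in the blocks that gradient descent leaves at zero. Their most attended group, on average, is an irrelevant one.
2. We find the minimum norm among transformers that do select the relevant group, again with its leading constant (Theorem 3.4). It is quadratically larger in $1/\epsilon$.
3. We extend the characterization to population and empirical risk minimization with weight decay (Theorem 4.1). We also show that the irrelevant group supplies a missing bias term. A free output bias removes the attention paid to it, but does not restore selection (Theorem 4.2).

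**Notation.** All limits are taken as $D\to\infty$. The feature scale $\sigma$ is fixed, and constants may depend on it. All other problem parameters may vary with $D$. We write $o_P$ and $O_P$ for orders in probability, $[D]=\{1,\dots,D\}$, and $e_i$ for the standard basis vectors. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

## 2 Additional related works

**Regularized attention.** Tarzanagh et al. (2023a,b) relate regularization paths of attention on a fixed sample to max-margin token selection. Kobayashi et al. (2024) show that weight decay on factorized attention matrices favors low rank. Our data have no margin, which leads to a different mechanism (see Appendix A).

**Attention as explanation.** Jain and Wallace (2019) give empirical evidence that attention weights need not identify important inputs. Wen et al. (2023) show that many attention patterns solve the same formal-language task. The idea that attention or selection weights can themselves encode the prediction appears in Bai et al. (2021) and Jethani et al. (2021). We prove that norm minimization forces such an encoding, and we identify it.

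**Attention sinks.** Trained transformers often attend heavily to an uninformative token (Xiao et al., 2024; Gu et al., 2025), and Sun et al. (2024) interpret this as an implicit bias term. Ran-Milo (2026) and Súkeník et al. (2026) prove that sinks are necessary in settings where a head must switch itself off. Varre et al. (2026) derive them from gradient flow. Our task has sink-free solutions of arbitrarily small loss. The sink appears because it saves norm, and it carries a large value.

## 3 The smallest transformer for group-sparse data

**Data and model.** We use the setting of Zhang et al. (2025), with a general scale for the positional encodings.

**Definition 3.1.** Fix a unit vector $v^*\in\mathbb R^d$ and an index $j^*\in[D]$. The input $X=[x_1,\dots,x_D]$ has independent $N(0,\sigma^2I_d)$ columns, and its label is $y=\operatorname{sign}\langle v^*,x_{j^*}\rangle$.

Let $p_1,\dots,p_D\in\mathbb R^D$ be orthogonal with $\|p_j\|^2=\kappa$. The sine encodings of Zhang et al. (2025) have $\kappa=(D+1)/2$. Put $z_j=[x_j^\top,p_j^\top]^\top$. For $\theta=(v,W)$ with $v\in\mathbb R^{d+D}$ and $W\in\mathbb R^{(d+D)\times(d+D)}$, define

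$$
S_{ij}=\frac{\exp(z_i^\top Wz_j)}{\sum_{l}\exp(z_l^\top Wz_j)},\qquad f(X)=\sum_{i,j}S_{ij}\,v^\top z_i,\qquad \mathcal L(\theta)=\mathbb E\,\ell(yf(X)),
$$

where $\ell(t)=\log(1+e^{-t})$. Thus $S_{ij}$ is the attention that query $j$ pays to key $i$.

**Minimum-norm problem.** With $\|\theta\|^2=\|v\|^2+\|W\|^2$, let

$$
R_*(\epsilon)=\inf\{\|\theta\|:\mathcal L(\theta)\le\epsilon\}.
$$

A sequence of parameters is *near-minimal* if $\mathcal L(\theta)\le\epsilon$ and $\|\theta\|\le(1+o(1))R_*(\epsilon)$.

**Condition 3.2.** $\log(1/\epsilon)=o(\kappa)$ and $\epsilon D^{3/2}\big(\log D+(D/\kappa)^3\big)=o(1)$.

For sine encodings, this means $\log(1/\epsilon)=o(D)$ and $\epsilon=o(D^{-3/2}/\log D)$. It includes the whole range of losses in the main theorem of Zhang et al. (2025). There is no condition on $d$.

**Exact characterization.** Let $\rho\approx0.552$ be the unique root in $(0,1)$ of

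$$
\rho^2(1+\rho)^3=(1-\rho)^3(3+\rho)^2, \tag{3.1}
$$

and set

$$
q=\frac{1+\rho}{3+\rho}\approx0.437,\qquad \gamma=q(1-q)\sqrt{\frac{\rho(1+\rho)}2}\approx0.161,\qquad K=\frac{\pi^2}{6\sqrt{2\pi}\,\sigma}.
$$

**Theorem 3.3.** Under Condition 3.2,

$$
R_*(\epsilon)^2=(1+o(1))\frac{2K}{\gamma\kappa\sqrt D\,\epsilon}.
$$

Moreover, for every near-minimal $\theta$, there are a sign $\tau$, an index $k\ne j^*$, and a set $\mathcal G\subset[D]\setminus\{j^*,k\}$ with $|\mathcal G|/D\to\rho$, such that the following hold.

1. The value vector reads only two positions: $\|v\|=(1+o(1))\|W\|$, and
$$
\frac v{\|v\|}=\frac\tau{\sqrt{2\kappa}}\begin{bmatrix}0\\ \sqrt{1+\rho}\,p_{j^*}-\sqrt{1-\rho}\,p_k\end{bmatrix}+o(1).
$$
2. The ground truth is stored in the key–query matrix:
$$
\frac W{\|W\|}=\frac\tau{\sqrt{\kappa|\mathcal G|}}\begin{bmatrix}0&v^*\sum_{j\in\mathcal G}p_j^\top\\0&0\end{bmatrix}+o(1).
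$$
3. The attention map encodes the label: $\frac1D\sum_j\mathbb E\|S_{\cdot j}-e_{i(j,y)}\|_1\to0$, where
$$
i(j,y)=\begin{cases}j^*,&j\in\mathcal G,\ y=\tau,\\ j,&j\in\mathcal G,\ y=-\tau,\\ k,&j\notin\mathcal G.\end{cases}
$$

The errors in the first two conclusions are measured in norm.

Each query in $\mathcal G$ acts as a gate that switches between the relevant group and itself according to the label. The remaining queries attend to the sink $k$. Writing $\bar S_i=D^{-1}\sum_jS_{ij}$ for the attention that group $i$ receives, we obtain

$$
\mathbb E\bar S_{j^*}\to\rho/2\approx0.276,\qquad \mathbb E\bar S_k\to1-\rho\approx0.448.
$$

Hence the row of largest mass in the average attention heatmap belongs to the wrong group. On one of the two classes, the relevant group receives vanishing attention, although the classification error is at most $\epsilon/\log2$. The group can still be recovered from a different statistic: $\operatorname{Cov}(y,\bar S_i)$ equals $\tau\rho/2+o(1)$ for $i=j^*$, and $o(1)$ otherwise.

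**The cost of selection.** Call $\theta$ *selecting* if $\sum_j\mathbb E[1-S_{j^*j}]\le1/(\kappa D^3)$. The trained model of Zhang et al. (2025) is selecting, since their main theorem bounds this sum by $e^{-\Omega(\sqrt D)}$.

**Theorem 3.4.** Under Condition 3.2,

$$
\inf\{\|\theta\|:\theta\text{ is selecting},\ \mathcal L(\theta)\le\epsilon\}=(1+o(1))\frac K{D\epsilon}.
$$

The lower bound holds for $\|v\|$ alone, however large $W$ is.

For sine encodings, selection therefore requires norm $\Theta(\sqrt D\,R_*(\epsilon)^2)$.

## 4 Weight decay and output bias

Let $\mathcal L_\lambda(\theta)=\mathcal L(\theta)+\frac\lambda2\|\theta\|^2$ and $\epsilon_\lambda=\big(\lambda K/(\gamma\kappa\sqrt D)\big)^{1/2}$.

**Theorem 4.1.** Suppose that $\epsilon_\lambda$ satisfies Condition 3.2. Then $\min\mathcal L_\lambda=(2+o(1))\epsilon_\lambda$. Every $\theta$ with $\mathcal L_\lambda(\theta)\le(1+o(1))\min\mathcal L_\lambda$ has loss $(1+o(1))\epsilon_\lambda$ and satisfies the three conclusions of Theorem 3.3. With probability $1-o(1)$, this includes every global minimizer of the regularized empirical loss on $n$ independent samples, provided $n$ exceeds a fixed polynomial in $d,D,\kappa,1/\lambda$.

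For sine encodings, the hypothesis is $\log(1/\lambda)=o(D)$ and $\lambda=o(D^{-3/2}/\log^2D)$. The next theorem identifies the role of the sink.

**Theorem 4.2.** Add to $f$ a trainable scalar that is not counted in $\|\theta\|$. Then Theorem 3.3 holds with $\rho=1$, $q=1/2$ and $\gamma=1/4$.

With a free bias the sink disappears. Almost all queries attend to $j^*$ on one class and to themselves on the other.

## 5 Proof sketch

This section states five lemmas, proved in the appendices, and deduces Theorem 3.3 from them in full. We take $j^*=1$ throughout.

Split $v=(v_1,v_2)$ and $W=\begin{bmatrix}A&W_{12}\\W_{21}&W_{22}\end{bmatrix}$ into feature and position blocks. Define

$$
c_i=v_2^\top p_i,\quad w_j=W_{12}p_j,\quad a_i=W_{21}^\top p_i,\quad B_{ij}=p_i^\top W_{22}p_j,\quad b_j=\langle v^*,w_j\rangle.
$$

The logits, values and norm are then

$$
h_{ij}=x_i^\top(Ax_j+w_j)+a_i^\top x_j+B_{ij},\qquad g_i=v_1^\top x_i+c_i,
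$$

$$
\kappa\|\theta\|^2=\kappa\|v_1\|^2+\kappa\|A\|^2+\|c\|^2+\sum_j\big(\|w_j\|^2+\|a_j\|^2\big)+\|B\|^2/\kappa. \tag{5.1}
$$

Define the scales $V$ and $r=V/\sqrt D$ by

$$
K/\epsilon=\gamma\sqrt D\,V^2=\gamma DVr.
$$

Call $\theta$ *admissible* if $\mathcal L(\theta)\le\epsilon$ and $\kappa\|\theta\|^2\le(2+o(1))V^2$. Condition 3.2 gives $\log D=o(\kappa)$ and $\log D+(D/\kappa)^3=o(r^2)$. Hence, for admissible $\theta$,

$$
\sqrt{\log D}=o(r),\qquad \|\theta\|\sqrt{\log D}=o(V),\qquad \|\theta\|^{3/4}=o(r). \tag{5.2}
$$

**Lemma 5.1.** An admissible sequence exists.

**The loss is governed by the slope at the boundary.** Let $u=\langle v^*,x_1\rangle$, and let $X^s$ be $X$ with $x_1$ replaced by $x_1+(s-u)v^*$. Then $X=X^u$, and $X^0$ is independent of $u$. Write $\varphi(s)=f(X^s)$, and let $S^s$ be the attention matrix at $X^s$.

**Lemma 5.2.** Let $\mathcal L(\theta)\le\epsilon\to0$. Let $\Lambda$ be a function of $X^0$ with $\Lambda\le\Lambda_0+o_P(1)$ for a constant $\Lambda_0\ge0$. Suppose that for every fixed $M$,

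$$
\sup_{|s|\le M\epsilon}\varphi'(s)\le\frac K\epsilon\big(\Lambda+o_P(1)\big).
$$

Then $\varphi(0)=O_P(1)$ and $\Lambda_0\ge1$. If $\Lambda_0=1$, then $\Lambda\to1$ in probability.

**Only one kind of tie is useful.** A query's attention changes quickly with $s$ only when key 1 is nearly tied with another key. The next lemma implies that the other key must be the query itself, and that $A$ cannot help. For $j\ne1$, put

$$
\xi_j=v^{*\top}Ax_j,\qquad \omega_j=b_j+\xi_j,\qquad T_j=1-S^0_{1j}-S^0_{jj}.
$$

In column $j\neq1$, only $h_{1j}$ depends on $s$, and its slope is $\omega_j$.

**Lemma 5.3.** Let $\alpha=\|A^\top v^*\|$. For every $\theta$ and every $j\ne1$,

$$
\mathbb E\big[|\omega_j|T_j(1-T_j)\big]\le\frac{\sqrt{2\log D}}\sigma,\qquad \mathbb E\big[S^0_{1j}S^0_{jj}\big]\le C\alpha^{-1/2},\qquad \mathbb E\big[|\xi_j|S^0_{1j}S^0_{jj}\big]\le C\alpha^{3/4}.
$$

**Slope and balance.** For a deterministic $\eta\to0$, let $H=\{j\ne1:T_j\le\eta\}$ and $\hat\rho=|H|/D$. Let $\hat q$ be the average of $S^0_{1j}$ over $H$, taken to be zero if $H$ is empty. Define

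$$
\beta_j=\frac{S^0_{1j}(1-S^0_{1j})}{\sqrt D}\mathbf 1\{j\in H\},\qquad \Lambda=\frac{c_1\langle b,\beta\rangle}{\gamma V^2},\qquad m_i=\frac1D\sum_{j\notin H}S^0_{ij}.
$$

Note that $\sum_im_i=1-\hat\rho$.

**Lemma 5.4.** For admissible $\theta$, one can choose $\eta\to0$ so that, for every fixed $M$,

$$
\sup_{|s|\le M\epsilon}\Big|\frac\epsilon K\varphi'(s)-\Lambda\Big|=o_P(1), \tag{5.3}
$$

$$
c_1\hat\rho\hat q+\sum_im_ic_i=o_P(V). \tag{5.4}
$$

By (5.3), the slope is a product of value weights and attention weights, which explains the exponent $1/2$. By (5.4), the offset produced by the gates must be canceled by the remaining queries. The two requirements compete in a three-variable problem.

**The extremal problem.** Let $\psi(t)=t^2(1-t)^2$. Define $\Psi(t)$ to be $4t/27$ on $[0,\frac13]$, $\psi(t)$ on $[\frac13,\frac12]$, and $1/16$ on $[\frac12,1]$. This is a concave $C^1$ majorant of $\psi$, and it is strictly concave on $[\frac13,\frac12]$.

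**Lemma 5.5.** On the compact set

$$
\mathcal C=\big\{(\chi,\mu,t)\in[0,1]^3:\ \chi\mu t\le(1-\mu)\sqrt{1-\chi^2}\big\},
$$

the function $J=\chi^2\mu\Psi(t)$ has maximum $\gamma^2$. Its only maximizer is $(\sqrt{(1+\rho)/2},\rho,q)$, where the constraint is tight.

**Proof of Theorem 3.3.** By Lemma 5.1, it suffices to show that every admissible $\theta$ has $\kappa\|\theta\|^2=(2+o(1))V^2$ and satisfies the three conclusions. Negating $(v_2,W_{12},W_{21})$ turns $f(X)$ into $-f(-X)$ and $S(X)$ into $S(-X)$. This preserves loss and norm and reverses $\tau$. We may therefore assume $c_1\ge0$ and prove the conclusions with $\tau=1$.

*Step 1: the norm.* Take any subsequence along which $\|b\|/V\to n_b$ and $\|c\|/V\to n_c$. By (5.1), $n_b^2+n_c^2\le2$. Since $|\Lambda|\le\|b\|\|c\|/(4\gamma V^2)$, Lemma 5.2 and (5.3) give $n_bn_c>0$.

Let $\hat\chi=c_1/\|c\|$, and let $c_{-1}$ be $c$ without its first entry. Every $c_i$ is at least $-\|c_{-1}\|$, so (5.4) gives

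$$
\hat\chi\hat\rho\hat q\le(1-\hat\rho)\sqrt{1-\hat\chi^2}+o_P(1).
$$

By compactness, $(\hat\chi,\hat\rho,\hat q)$ is within $o_P(1)$ of $\mathcal C$. Jensen's inequality gives $\|\beta\|^2\le\hat\rho\Psi(\hat q)$. By Cauchy–Schwarz and Lemma 5.5,

$$
\Lambda\le\frac{\|b\|\|c\|}{\gamma V^2}\hat\chi\|\beta\|\le\frac{\|b\|\|c\|}{\gamma V^2}\sqrt{J(\hat\chi,\hat\rho,\hat q)}\le n_bn_c+o_P(1). \tag{5.5}
$$

Lemma 5.2 gives $n_bn_c\ge1$, so $n_b=n_c=1$. Thus $\|b\|/V$ and $\|c\|/V$ tend to 1 along the whole sequence. This proves the formula for $R_*$. It also shows that $b$ and $c$ account for all but $o(V^2)$ of (5.1).

*Step 2: the gates.* Lemma 5.2 now gives $\Lambda\to1$, so every inequality in (5.5) is asymptotically tight. By uniqueness in Lemma 5.5,

$$
(\hat\chi,\hat\rho,\hat q)\to\big(\sqrt{(1+\rho)/2},\rho,q\big),\qquad \|\beta\|^2\to\rho\psi(q)
$$

in probability. The continuous function $\psi(q)+\psi'(q)(t-q)-\psi(t)$ is nonnegative on $[0,1]$ and vanishes only at $q$. Its average over the points $S^0_{1j}$, $j\in H$, tends to zero. Therefore

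$$
\frac1D\sum_{j\in H}|S^0_{1j}-q|=o_P(1). \tag{5.6}
$$

Together with tightness in Cauchy–Schwarz, this gives $\|b/V-\mathbf 1_H/\sqrt{\rho D}\|=o_P(1)$.

Define the deterministic set $\mathcal G=\{j\ne1:b_j\ge r/(2\sqrt\rho)\}$. Each index in $H\triangle\mathcal G$ contributes at least $1/(4\rho D)$ to the square of the last norm. Hence $|H\triangle\mathcal G|=o_P(D)$, $|\mathcal G|/D\to\rho$, and $\|b/V-\mathbf 1_{\mathcal G}/\sqrt{\rho D}\|\to0$. This proves conclusion 2.

*Step 3: the sink.* We have $\|c_{-1}\|/V\to\sqrt{(1-\rho)/2}$. Since the constraint is tight at the maximizer, (5.4) becomes

$$
\sum_im_i\big(c_i+\|c_{-1}\|\big)=o_P(V).
$$

Every bracket is nonnegative, and $\sum_im_i\to1-\rho>0$. So the smallest entry $c_k$ equals $-\|c_{-1}\|+o(V)$. In particular $k\ne1$, and the other entries of $c_{-1}$ have joint norm $o(V)$. This proves conclusion 1.

All brackets with $i\ne k$ are now $\Omega(V)$, so $\sum_{i\ne k}m_i=o_P(1)$. Remove $k$ from $\mathcal G$ if necessary. Using (5.6) and bounded convergence,

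$$
\frac1D\sum_{j\in\mathcal G}\mathbb E\big[|S^0_{1j}-q|+T_j\big]+\frac1D\sum_{j\notin\mathcal G}\mathbb E\big[1-S^0_{kj}\big]\to0. \tag{5.7}
$$

*Step 4: from the boundary to a typical input.* Discard $o(D)$ indices, including $1$ and $k$, so that the remaining summands in (5.7) tend to zero uniformly. Passing from $X^0$ to $X$ multiplies $e^{h_{1j}}$ by $e^{u\omega_j}$ and leaves the other logits of column $j$ unchanged.

For a remaining $j\in\mathcal G$, we have $\mathbb E[S^0_{1j}S^0_{jj}]\to q(1-q)$. Lemma 5.3 then gives $\alpha=O(1)$, so $\omega_j=b_j+O_P(1)\to+\infty$. Consequently, column $j$ approaches $e_1$ on $\{u>0\}$ and $e_j$ on $\{u<0\}$, in probability.

For a remaining $j\notin\mathcal G$, it suffices to show that $S_{1j}/S_{kj}\to0$ in probability. This ratio is a function of $(x_j,x_1-x_k)$. The laws of this pair at $X^0$ and at $X$ differ only in the independent coordinate $\langle v^*,x_1-x_k\rangle$, whose variance is $\sigma^2$ and $2\sigma^2$ respectively. Comparing densities gives, for all $\delta,M>0$,

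$$
\mathbb P\Big(\frac{S_{1j}}{S_{kj}}>\delta\Big)\le\mathbb P\big(|N(0,2\sigma^2)|>M\big)+e^{M^2/(4\sigma^2)}\,\mathbb P\Big(\frac{S^0_{1j}}{S^0_{kj}}>\delta\Big).
$$

Let $D\to\infty$ and then $M\to\infty$. Both arguments are uniform in $j$, which proves conclusion 3. ∎

## 6 Conclusions and limitations

In group-sparse classification, selecting the relevant group is a property of the training trajectory, and the minimum-norm solution does not share it. That solution computes the label inside the softmax, reads it out through positions, and uses a noise token as a bias.

Our results concern global optima, and we do not prove that a gradient method reaches them. They are asymptotic in $D$ and exclude unit-norm positional encodings. They also use the Frobenius norm of the merged key–query matrix. Penalizing keys and queries separately yields a nuclear norm, whose optimum may differ.

## Appendix A. Detailed comparison with Tarzanagh et al. (2023a)

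Tarzanagh et al. (2023a) study the joint regularization path of a value vector and an attention vector on a fixed separable sample. Under their assumptions, attention saturates on one token per input, and the value vector becomes the max-margin classifier of those tokens.

Under Definition 3.1 there is no margin, and the loss comes from inputs within $O(\epsilon)$ of the decision boundary. Theorem 3.3 also yields saturated attention on a typical input. On the inputs that determine the loss, however, (5.7) shows that the gates remain soft, with weights $q$ and $1-q$. This is what allows $\|W\|$ to multiply $\|v\|$ in the slope. We make no assumption about which tokens are attended.

## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 5.1

Fix $\delta>0$, an index $k\ne1$, and a set $\mathcal G\subset[D]\setminus\{1,k\}$ of size $N=\lfloor\rho D\rfloor$. Put

$$
\bar b=V/\sqrt N,\qquad U=3\sigma\sqrt{\log(1/\epsilon)},\qquad \Gamma=2\bar bU+3\log(1/\epsilon).
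$$

The nonzero parameters are

$$
c_1=(1+\delta)V\sqrt{\tfrac{1+\rho}2},\qquad c_k=-\frac{qN}{D-N}c_1,\qquad a_1=\bar bv^*,
$$

$$
w_j=\bar bv^*,\quad B_{jj}=\Gamma,\quad B_{1j}=\Gamma+\log\tfrac q{1-q}\quad(j\in\mathcal G),\qquad B_{kj}=\Gamma\quad(j\notin\mathcal G).
$$

*Norm.* Equation (3.1) says that $q^2\rho^2/(1-\rho)^2=(1-\rho)/(1+\rho)$. Hence $\|c\|=(1+\delta+o(1))V$. Also $\log(1/\epsilon)=O(\log D+\log r)=O(r^2)$, so

$$
\|B\|^2/\kappa=O\big(V^2\log(1/\epsilon)/\kappa\big)=o(V^2).
$$

By (5.1), $\kappa\|\theta\|^2=(1+(1+\delta)^2+o(1))V^2$.

*Loss.* The event $\max_i|\langle v^*,x_i\rangle|>U$ has probability at most $2D\epsilon^{9/2}$. Since $|f|=O(DV)=O(1/\epsilon)$, it contributes $o(\epsilon)$ to the loss.

Outside this event, a query $j\in\mathcal G$ puts mass at most $D\epsilon^3$ outside $\{1,j\}$. Every other query puts mass at most $D\epsilon^3$ outside $\{k\}$. For $j\in\mathcal G$, the term $a_1^\top x_j$ cancels the query's own noise:

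$$
h_{1j}-h_{jj}=\bar bu+\log\tfrac q{1-q}.
$$

Uniformly on these inputs, therefore,

$$
f(X)=Nc_1\Big(\frac{qe^{\bar bu}}{1-q+qe^{\bar bu}}-q\Big)+o(1).
$$

Because $|\ell'|\le\ell$, the error term changes the loss by a factor $1+o(1)$. The main term is increasing in $u$ and vanishes at zero. On $|\bar bu|\le(Nc_1)^{-1/2}$, its derivative is

$$
(1+o(1))Nc_1q(1-q)\bar b=(1+\delta+o(1))K/\epsilon.
$$

Beyond this interval the loss is $\exp(-\Omega(\sqrt{DV}))=o(\epsilon)$. Finally, $\int_0^\infty\ell=\pi^2/12$ implies $\mathbb E\ell(t|u|)\le K/t$ for $t>0$. Hence $\mathcal L\le(1+o(1))\epsilon/(1+\delta)\le\epsilon$ for large $D$. Letting $\delta\to0$ sufficiently slowly finishes the proof. ∎

### B.2 Proof of Lemma 5.2

We may replace $\Lambda$ by its positive part. With $\phi$ denoting the $N(0,\sigma^2)$ density,

$$
\mathcal L=\mathbb E\int_0^\infty\big[\ell(\varphi(s))+\ell(-\varphi(-s))\big]\phi(s)\,ds.
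$$

If $\varphi'\le t$ on $[-s,s]$, then the bracket is at least

$$
\ell(ts+\varphi(0))+\ell(ts-\varphi(0))\ge\max\{2\ell(ts),\ |\varphi(0)|-ts\}. \tag{B.1}
$$

Here we used that $\ell$ is decreasing and convex, with $\ell(x)\ge\max\{0,-x\}$.

On an event $E$ of probability $1-o(1)$, we have $\varphi'\le C/\epsilon$ on $[-\epsilon,\epsilon]$. The second bound in (B.1) gives $\mathbb E[\mathbf 1_E(|\varphi(0)|-C)_+]\le1/\phi(\epsilon)$. Thus $\varphi(0)=O_P(1)$.

For fixed $M,\delta>0$, the first bound in (B.1) gives

$$
1\ge\mathcal L/\epsilon\ge2\phi(0)\,\mathbb E\int_0^M\ell\big(K(\Lambda+\delta)t\big)\,dt-o(1).
$$

As $M\to\infty$, the quantity $2\phi(0)\int_0^M\ell(Kxt)\,dt$ converges to $1/x$, uniformly over $x\ge\delta$. Therefore

$$
\limsup\mathbb E\frac1{\Lambda+\delta}\le1\qquad\text{for every }\delta>0.
$$

This implies $\Lambda_0\ge1$. Now suppose that $\Lambda_0=1$ and that $\mathbb P(\Lambda\le1-\zeta)\ge\zeta$ along a subsequence, for some $\zeta\in(0,1)$. Then

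$$
\frac\zeta{1-\zeta+\delta}+\frac{1-\zeta}{1+\delta}\le1,
$$

which fails for small $\delta$. ∎

### B.3 Proof of Lemma 5.4

Let $F_j(s)=\sum_iS^s_{ij}g_i$, so that $\varphi=\sum_jF_j$. Differentiation gives

$$
F_j'=S^s_{1j}\langle v_1,v^*\rangle+\sum_iS^s_{ij}h'_{ij}(g_i-F_j). \tag{B.2}
$$

By (5.1), (5.2) and the Gaussian maximal inequality, uniformly over $|s|\le1$,

$$
\max_i|g_i-c_i|=o_P(V),\qquad \max_i|g_i|=O_P(V),\qquad \max_{i,j}|h'_{ij}|=O_P(V).
$$

The first terms of (B.2) sum to at most $D\|\theta\|$ in absolute value. The second term for $j=1$ is $O_P(V^2)$. Both are $o_P(DVr)$, so

$$
\varphi'(s)=\sum_{j\ne1}\omega_jS^s_{1j}\sum_{i\ne1}S^s_{ij}(g_1-g_i)+o_P(DVr). \tag{B.3}
$$

Define

$$
\mathcal E=\sum_{j\ne1}\big(|\omega_j|S^0_{1j}T_j+|\xi_j|S^0_{1j}S^0_{jj}\big).
$$

Since $S^0_{1j}\le1-T_j$, Lemma 5.3 and (5.2) give $\mathbb E\mathcal E=o(Dr)$. Choose a positive $\eta\to0$ with $\mathbb E\mathcal E\le\eta^2Dr$. We also have $\|b\|_1=O(Dr)$, and hence

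$$
\sum_{j\ne1}|\omega_j|S^0_{1j}(1-S^0_{1j})\le\mathcal E+\|b\|_1=O_P(Dr).
$$

For $j\ne1$ and $|s|\le M\epsilon$, we have $|\log(S^s_{ij}/S^0_{ij})|\le|s\omega_j|=o_P(1)$ uniformly. We can therefore replace $S^s$ by $S^0$, and $g$ by $c$, in (B.3). Dropping the terms with $i\ne j$ and then replacing $\omega_j$ by $b_j$ costs $O(V\mathcal E)$. Since $\sum_j|b_jc_j|=O(V^2)$, we arrive at

$$
\varphi'(s)=c_1\sum_{j\ne1}b_jS^0_{1j}S^0_{jj}+o_P(DVr).
$$

For $j\notin H\cup\{1\}$, we have $T_j>\eta$ and $|b_j|\le|\omega_j|+|\xi_j|$. These indices contribute at most $|c_1|\mathcal E/\eta=o_P(DVr)$. For $j\in H$, we have $|S^0_{jj}-(1-S^0_{1j})|\le\eta$. This proves (5.3).

As $\Lambda$ is bounded, Lemma 5.2 gives $\varphi(0)=O_P(1)$. On the other hand,

$$
\frac{\varphi(0)}D=c_1\hat\rho\hat q+\sum_im_ic_i+\frac1D\sum_{j\in H}\sum_{i\ne1}S^0_{ij}c_i+o_P(V).
$$

The third term is at most $\|c\|_1/D+\eta\|c\|=o(V)$ in absolute value. This proves (5.4). ∎

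## Appendix C. Proofs of Theorems 3.4, 4.1 and 4.2

### C.1 Proof of Theorem 3.4

*Upper bound.* Fix $\delta>0$. Take $v_1=(1+\delta)Kv^*/(D\epsilon)$ and $B_{1j}=\log(\kappa/\epsilon^4)$ for all $j$, and set the other parameters to zero. Then $\sum_j(1-S_{1j})\le D^2\epsilon^4/\kappa$, so $\theta$ is selecting. Moreover, $\|W\|=o(\|v\|)$ and $\mathbb E\big|f-D\|v\|u\big|=o(\epsilon)$. Hence $\mathcal L\le\epsilon/(1+\delta)+o(\epsilon)$.

*Lower bound.* Let $\theta$ be selecting with $\mathcal L(\theta)\le\epsilon$. Put $\zeta=D^{-5/4}$ and $\Delta_j=\mathbb E[1-S_{1j}\mid X^0]$. Then $\sum_j\Delta_j=O_P(1/(\kappa D^3))$.

For $i\ne1$, write

$$
Q(s)=h_{ij}(s)-h_{1j}(s)=Q_0+Q_1s+Q_2s^2.
$$

If $j\ne1$, then $Q_2=0$. If $j=1$, then $Q_2=-v^{*\top}Av^*$, and $Q_1$ is $x_i^\top Av^*$ plus a term independent of $x_i$. In that case $Q_1$ is conditionally Gaussian with standard deviation at least $\sigma|Q_2|$. So with probability $1-O(D\zeta)$, all pairs $(i,j)$ satisfy $|Q_1|\ge2\zeta|Q_2|$. We work on this event.

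For $|s|\le\zeta$, we have $|Q_2s^2|\le|Q_1s|/2$ and $|Q'(s)|\le2|Q_1|$. Thus $Q\ge Q_0+|Q_1|\zeta/4$ on one of the intervals $\pm[\zeta/2,\zeta]$. Since $1-S^s_{1j}\ge\frac12\min\{1,e^{Q(s)}\}$,

$$
\min\{1,e^{Q_0+|Q_1|\zeta/4}\}\le C\Delta_j/\zeta.
$$

With probability $1-o(1)$, the right side is below 1 for every $j$. Then, for $|s|\le\zeta/12$,

$$
S^s_{ij}|Q'(s)|\le2|Q_1|e^{Q_0+|Q_1|\zeta/8}\le2|Q_1|e^{-|Q_1|\zeta/8}\,\frac{C\Delta_j}\zeta\le\frac{C'\Delta_j}{\zeta^2}.
$$

In (B.2), we may replace $h'_{ij}$ by $h'_{ij}-h'_{1j}$, because $\sum_iS^s_{ij}(g_i-F_j)=0$. Also $\max_i|g_i|=O_P(\sqrt\kappa\|v\|)$. Summing over $i$ and $j$ gives

$$
\sup_{|s|\le\zeta/12}\varphi'(s)\le D\|v\|+O_P\Big(\sqrt\kappa\|v\|\cdot\frac{D}{\zeta^2\kappa D^3}\Big)=(1+o_P(1))D\|v\|.
$$

Since $\epsilon=o(\zeta)$, Lemma 5.2 rules out any subsequence along which $D\|v\|\epsilon/K$ has a limit below 1. ∎

### C.2 Proof of Theorem 4.1

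For every constant $x>0$, Theorem 3.3 gives $\frac\lambda2R_*(x\epsilon_\lambda)^2=(1+o(1))\epsilon_\lambda/x$. Taking $x=1$ shows that $\min\mathcal L_\lambda\le(2+o(1))\epsilon_\lambda$.

Suppose that $\mathcal L_\lambda(\theta)\le(2+o(1))\epsilon_\lambda$, and let $x\in[0,2]$ be a subsequential limit of $\mathcal L(\theta)/\epsilon_\lambda$. Then $x+1/x'\le2$ for every $x'>x$, which forces $x=1$. Hence $\mathcal L(\theta)$ and $\frac\lambda2\|\theta\|^2$ both equal $(1+o(1))\epsilon_\lambda$. So $\theta$ is near-minimal at level $\mathcal L(\theta)$, and Theorem 3.3 applies.

For the empirical loss $\hat{\mathcal L}$, comparison with $\theta=0$ places all empirical and population minimizers in the ball of radius $\sqrt{2/\lambda}$. On this ball, $\ell(yf(X))$ is Lipschitz in $\theta$ with constant

$$
D\max_j\|z_j\|+2D\sqrt{2/\lambda}\,\max_j\|z_j\|^3.
$$

For a class indexed by a ball of radius $R$ in $\mathbb R^p$, constant at its center and with Lipschitz constant $G(X)$, the expected uniform deviation is $O\big(R\|G\|_{L^2}\sqrt{p/n}\big)$. This is the standard bracketing bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). All these quantities, and $1/\epsilon_\lambda$, are polynomially bounded. A polynomial sample size therefore gives $\sup|\hat{\mathcal L}-\mathcal L|=o_P(\epsilon_\lambda)$ on the ball, and the first part applies. ∎

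### C.3 Proof of Theorem 4.2

Define $V$ using $\gamma=1/4$. In the construction of Lemma 5.1, take $N=D-2$, $q=1/2$, $c_1=(1+\delta)V$, $c_k=0$, and output bias $-Nc_1/2$. The formulas for the norm and for $f$ are unchanged, so an admissible sequence exists.

The bias does not affect Lemma 5.2, Lemma 5.3 or (5.3). Since $\psi\le1/16$, we can replace (5.5) by

$$
\Lambda\le\frac{\|b\|\|c\|}{V^2}\cdot4\hat\chi\|\beta\|\le\frac{\|b\|\|c\|}{V^2}\hat\chi\sqrt{\hat\rho}.
$$

As in Step 1, it follows that $\|b\|/V$, $\|c\|/V$ and $\Lambda$ tend to 1. Tightness gives $\hat\chi\to1$, which is conclusion 1, and $\hat\rho\to1$. It also gives (5.6) with $q=1/2$, because $\psi$ attains $1/16$ only there. The rest of Step 2 yields conclusion 2 with $|\mathcal G|=D-o(D)$. Then (5.7) holds for any $k\ne1$, since its second sum has $o(D)$ terms. Step 4 gives conclusion 3. ∎

## Appendix D. Technical lemmas

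### D.1 Proof of Lemma 5.3

The first bound is a softmax analogue of anti-concentration for Gaussian maxima (Chernozhukov et al., 2015). Condition on columns $1$ and $j$ of $X^0$, and let $\nu=\sigma\|Ax_j+w_j\|\ge\sigma|\omega_j|$. We may assume $\nu>0$. For $i\notin\{1,j\}$, the logit $h_{ij}$ is a constant plus $\nu G_i$, where the $G_i$ are independent standard normals. Gaussian integration by parts gives, conditionally,

$$
\mathbb E[G_iS^0_{ij}]=\nu\,\mathbb E[S^0_{ij}(1-S^0_{ij})]\ge\nu\,\mathbb E[S^0_{ij}(1-T_j)].
$$

Summing over these $i$ yields

$$
\nu\,\mathbb E[T_j(1-T_j)]\le\mathbb E\max\{0,\max_iG_i\}\le\sqrt{2\log D}.
$$

Removing the conditioning proves the first bound.

For the second, we use Theorem 8 of Carbery and Wright (2001). If $Q$ is a nonzero polynomial of degree at most two in a Gaussian vector of any dimension, then

$$
\mathbb P(|Q|\le t)\le C\,t^{1/2}(\mathbb EQ^2)^{-1/4}\qquad\text{for all }t>0,
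$$

with $C$ absolute. Apply this to $Q=h_{jj}-h_{1j}$ at $X^0$. Let $\Pi=I-v^*v^{*\top}$ and $A_{\rm s}=(A+A^\top)/2$. The quadratic part of $Q$ is $x_j^\top Ax_j-x_1^\top\Pi Ax_j$, so

$$
\mathbb EQ^2\ge\sigma^4\big(2\|A_{\rm s}\|^2+\|\Pi A\|^2\big).
$$

The identity $A^\top v^*=2A_{\rm s}v^*-(v^{*\top}A_{\rm s}v^*)v^*-\Pi Av^*$ gives

$$
\alpha\le3\|A_{\rm s}\|+\|\Pi A\|\le3\sigma^{-2}(\mathbb EQ^2)^{1/2}.
$$

Since $S^0_{1j}S^0_{jj}\le e^{-|Q|}$,

$$
\mathbb E[S^0_{1j}S^0_{jj}]\le\int_0^\infty e^{-t}\,\mathbb P(|Q|\le t)\,dt\le C\alpha^{-1/2}.
$$

The third bound follows from the second by Cauchy–Schwarz, using $\mathbb E\xi_j^2=\sigma^2\alpha^2$ and $S^0_{1j}S^0_{jj}\le1$. ∎

### D.2 Proof of Lemma 5.5

The maximum is positive. So at a maximizer $\chi,\mu,t>0$, and the constraint forces $\mu<1$. Since $J$ increases with $\chi$, the constraint is tight:

$$
\chi^2=\Big(1+\frac{\mu^2t^2}{(1-\mu)^2}\Big)^{-1}. \tag{D.1}
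$$

After this substitution, $J$ strictly decreases in $t$ on $[\frac12,1]$. Hence $(\mu,t)$ is an interior point with $t\le\frac12$. Differentiating $\log J$ gives

$$
2(1-\chi^2)=1-\mu,\qquad \frac{t\Psi'(t)}{\Psi(t)}=2(1-\chi^2).
$$

If $t\le\frac13$, the left side of the second equation equals 1, forcing $\mu=0$. Thus $t>\frac13$ and $2-2t/(1-t)=1-\mu$. We obtain

$$
t=\frac{1+\mu}{3+\mu},\qquad \chi^2=\frac{1+\mu}2.
$$

Substituting into (D.1) gives

$$
\Big(\frac\mu{3+\mu}\Big)^2\Big(\frac{1+\mu}{1-\mu}\Big)^3=1.
$$

The left side increases strictly from $0$ to $\infty$ on $(0,1)$. So the root is unique and equals $\rho$. At this point $J=\frac12\rho(1+\rho)\psi(q)=\gamma^2$. ∎
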